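\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_h}
\newcommand{\p}{\mathcal{P}_h}
\newcommand{\di}{\operatorname{div}}
\newcommand{\Mt}{\widetilde{M}_h}
\newcommand{\mat}[1]{\mathbf{#1}}
\newtheorem{remark}[theorem]{Remark}

\title{Inverting the reduced Hessian of a Stokes control problem with pressure
tracking in nearly linear time, without elliptic regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reduced Hessian of a distributed optimal control problem for the
Stokes equations in which both velocity and pressure are tracked. The domain is a
Lipschitz polygon or polyhedron that need not be convex, the mesh is shape regular
but need not be quasi-uniform, and the finite element pair has a local Fortin
operator. The control acts on the whole domain, the velocity weight is constant,
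and the pressure weight is any nonnegative elementwise constant function. We prove
that well-separated blocks of the scaled inverse Hessian have polylogarithmic
numerical rank, with constants independent of the regularization parameter and of
the weights. It follows that the whole inverse can be computed deterministically,
to any prescribed spectral distance, in a number of arithmetic operations that is
linear in the number of unknowns up to a fixed power of a logarithm. The
regularization parameter, the weights, the smallest mesh size and the tolerance
enter only through this logarithm. We deduce a solver of nearly linear cost for
the backward Euler discretization of the time-dependent problem with
time-independent weights. An example shows that the rank estimate fails for
general variable velocity weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a distributed force is to be recovered from measurements of a viscous flow,
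or designed to produce a prescribed flow, most of the work goes into linear
systems with the reduced Hessian. The inverse of this operator is also of interest
in itself, since it is the posterior covariance in the Bayesian reading of the
problem. The Hessian is dense, and it becomes harder to invert as the
regularization is weakened.

We consider the problem
\begin{equation}\label{eq:cost}
 \min_{u,p,f}\ \frac12\int_\Omega
 \Big(\gamma_u|u-u_d|^2+\gamma_p|p-p_d|^2+\beta|f|^2\Big)
\end{equation}
subject to
\begin{equation}\label{eq:stokes}
 -\Delta u+\nabla p=f,\quad \di u=0\quad\text{in }\Omega,\qquad
 u=0\quad\text{on }\partial\Omega,\qquad \int_\Omega p=0,
\end{equation}
where $\Omega\subset\R^d$ and $d\in\{2,3\}$. Here $\beta>0$ and $\gamma_u\ge0$ are
constants. The weight $\gamma_p\ge0$ is a function, so the pressure may be
observed on only a part of the domain.

Dr\u{a}g\u{a}nescu and Soane~\cite{DS} treated constant weights on a convex
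polygon. Building on~\cite{DD}, they approximated the Hessian on a mesh of size
$h$ by the Hessian of the next coarser mesh, completed by $\beta I$. They bounded
the spectral distance between the two operators by
$C(\gamma_uh^2+\gamma_ph)/\beta$, so that their preconditioner approaches the
exact inverse as $h\downarrow0$. See~\cite{SD} for the Navier--Stokes equations.
This theory has two limitations. First, the coarsest mesh must make the bound
small, and no low-rank correction of $\beta I$ can avoid a restriction of this
kind (Remark~\ref{rem:lowrank}). Second, the analysis needs $u\in H^2$ and
$p\in H^1$, which fails at reentrant corners and edges~\cite{Da}.

Our goal is an approximate inverse that is as accurate as one wishes, has nearly
linear cost, and is free of both limitations. We allow any Lipschitz polygon or
polyhedron, any shape regular mesh, any Lagrange pair with a local Fortin
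operator, and any elementwise constant $\gamma_p\ge0$. Let $H$ be the discrete
Hessian, $N$ the number of unknowns, $h_{\min}$ the smallest element diameter,
$\varepsilon\in(0,1)$ a tolerance, and
\begin{equation}\label{eq:Lambda}
 \Lambda=\ln\Big(2+\frac1{h_{\min}}+\frac1\varepsilon
 +\frac{\gamma_u+\|\gamma_p\|_{\infty}}{\beta}\Big).
\end{equation}
Theorem~\ref{thm:rank} shows that the singular values of a well-separated block of
$\beta H^{-1}$ decay at least like $\exp(-ck^{1/(d+1)})$, uniformly in $\beta$,
$\gamma_u$, $\gamma_p$ and the mesh. Theorem~\ref{thm:main}, the main result,
gives an algorithm that computes $H^{-1}$ to spectral distance $\varepsilon$ in
$O(N\Lambda^\nu)$ operations, with $\nu$ an absolute constant. The result can be
stored and applied at cost $O(N\Lambda^{d+2})$. Theorem~\ref{thm:time} gives a
solver of nearly linear cost for the time-dependent problem. These are complexity
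results in exact arithmetic. The exponent $\nu$ that the proof gives is large, and
we report no computations.

For velocity tracking alone, solvers that are robust in $\beta$ are due to
Zulehner~\cite{Zu} and Takacs~\cite{Ta}; time-dependent flows are treated
in~\cite{HP}. The block preconditioners of Rees and Wathen~\cite{RW} allow a
pressure term, but are not robust in $\beta$. The robust preconditioners
of~\cite{MNN} for scalar problems with limited observation rest on $H^2$
regularity. We know of no earlier solver of proven nearly linear cost for
\eqref{eq:cost}--\eqref{eq:stokes} with pressure tracking and small $\beta$ on
nonconvex domains.

The passage from a Caccioppoli inequality to low-rank blocks, by iteration over
nested boxes, is due to Bebendorf and Hackbusch~\cite{BH}. It was made fully
discrete in~\cite{FMP} and extended to nonuniform meshes in~\cite{AFM}, in each
case for scalar elliptic equations. Hierarchical approximations of Hessians and of
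their inverses were studied computationally in~\cite{Amb}. Our algorithm combines
hierarchical arithmetic~\cite{GH} with the ideas of truncated
iteration~\cite{HKT} and of continuation for structured inverses~\cite{Pan}.

The new ingredient is a local estimate for the optimality system whose constant
does not depend on the parameters. Separate estimates for the state and adjoint
equations leave coupling terms that are unbounded as $\beta\downarrow0$. We test
each equation instead with a cutoff of the solution of the other. The coupling
terms then add up to the localized cost functional. What remains are commutators,
and these must be bounded with no derivative on the adjoint velocity. The critical
one comes from restoring incompressibility after the cutoff. We show that the
discrete divergence to be removed has a representative in $H^1_0$. Such a function
is the divergence of an $H^2_0$ field, even where the Stokes solution is not in
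$H^2$.

Section~\ref{sec:disc} describes the discretization and proves the local estimate.
Section~\ref{sec:inv} contains the rank bound, the algorithm, and the example
concerning variable velocity weights. Section~\ref{sec:time} treats the
time-dependent problem, and Section~\ref{sec:concl} concludes. The facts we need
about hierarchical matrices are proved in Appendix~\ref{sec:app}.

\section{Discretization and local estimates}\label{sec:disc}

Let $\Omega$ be a connected Lipschitz polygon or polyhedron with
$\bar\Omega\subset(0,1)^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner
product and norm of $L_2(\Omega)$, $\|\cdot\|_D$ for the norm of $L_2(D)$, and
\[
 a(u,v)=(\nabla u,\nabla v),\qquad b(v,q)=-(\di v,q).
\]
Since $\Omega$ is Lipschitz, there are $\kappa_0\ge1$ and $\rho_0>0$ with the
following property. For $y\in\bar\Omega$ and $0<\rho\le\rho_0$ there is an open
set $D$, star-shaped with respect to a ball of radius $\rho/\kappa_0$, such that
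\[
 \Omega\cap B(y,\rho)\subset D\subset\Omega\cap B(y,\kappa_0\rho).
\]
We call $D$ a \emph{patch}. Functions of mean zero on $D$ satisfy
$\|v\|_D\le C\rho\|\nabla v\|_D$. Bogovskii's operator $\mathcal R_D$
\cite[Section~III.3]{Ga} maps each $\xi\in L_2(D)$ of mean zero to a field in
$H^1_0(D)^d$ with
\begin{equation}\label{eq:bog1}
 \di\mathcal R_D\xi=\xi,\qquad
 \rho^{-1}\|\mathcal R_D\xi\|_D+\|\nabla\mathcal R_D\xi\|_D\le C\|\xi\|_D .
\end{equation}
If in addition $\xi\in H^1_0(D)$, then $\mathcal R_D\xi\in H^2_0(D)^d$ and
\begin{equation}\label{eq:bog2}
 \|\nabla^2\mathcal R_D\xi\|_D\le C\|\nabla\xi\|_D .
\end{equation}
These constants depend only on $d$ and $\kappa_0$. We extend $\mathcal R_D\xi$ by
zero.

\subsection{Finite element approximation}

We use a conforming, shape regular mesh of triangles, tetrahedra or convex
quadrilaterals, with element diameters $h_T$. Let $V_h\subset H^1(\Omega)^d$ and
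$\Mt\subset L_2(\Omega)$ be Lagrange spaces of fixed degrees. The pressures may be
continuous or discontinuous. Put
\begin{gather*}
 V_h^0=V_h\cap H^1_0(\Omega)^d,\qquad M_h=\{q\in\Mt:(q,1)=0\},\\
 Z_h=\{v\in V_h^0: b(v,q)=0\ \ \forall q\in\Mt\},
\end{gather*}
and $N=\dim V_h+\dim\Mt$. We assume throughout that the pair has a local Fortin
operator.

\medskip\noindent\textbf{Assumption (F).}
{\em There is a linear map $\Pi:H^1_0(\Omega)^d\to V_h^0$ such that
$b(v-\Pi v,q)=0$ for all $q\in\Mt$ and, for every element $T$,
\[
 \|v-\Pi v\|_T+h_T\|\nabla(v-\Pi v)\|_T\le Ch_T^m\|\nabla^mv\|_{\omega_T},
 \qquad m=1,2,
\]
where $\omega_T$ consists of $T$ and a fixed number of layers of elements around
it.}\medskip

For Taylor--Hood elements on simplices see~\cite{GS,DST}, where mild conditions on
the mesh are stated. For the $\mathbf Q_2$--$\mathbf Q_1$ pair on the once-refined
meshes of~\cite{DS}, one corrects a quasi-interpolant first by edge bubbles and
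then on each $2\times2$ macroelement, using the local inf-sup condition
of~\cite{St}.

From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $d$,
$\kappa_0$, $\rho_0$, the inf-sup constant of $\Omega$, the shape regularity, the
polynomial degrees and the constants in~(F). They never depend on $\beta$,
$\gamma_u$, $\gamma_p$ or the element sizes.

Besides the elementwise inverse inequality, we use two consequences of shape
regularity:
\begin{gather}
 h_{T'}\le C\big(h_T+\operatorname{dist}(T,T')\big),\label{eq:grading}\\
 \#\{T: h_T>\rho,\ T\text{ meets a given cube of side }R\}\le C(R/\rho)^d
 \quad\text{if }\rho\le R.\label{eq:count}
\end{gather}
The first holds because the continuous piecewise (bi)linear mesh size function has
bounded gradient, and nearby points can be joined within a patch. The second holds
because each of the elements counted contains a ball of radius $c\rho$ within
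distance $\rho$ of the cube.

For a control $f\in V_h$, the state $(u,p)=(\U f,\p f)\in Z_h\times M_h$ solves
\begin{equation}\label{eq:state}
 a(u,v)+b(v,p)=(f,v)\qquad\forall v\in V_h^0 .
\end{equation}
By (F) the pair is inf-sup stable, so
\begin{equation}\label{eq:stab}
 \|\nabla u\|+\|p\|\le C\|f\| .
\end{equation}
Let $\gamma_p\ge0$ be constant on each element. The reduced Hessian is the
operator $H=\beta I+G$ on $V_h$, where
\[
 (Gf,\varphi)=\gamma_u(\U f,\U\varphi)+(\gamma_p\p f,\p\varphi)
 \qquad\forall\varphi\in V_h .
\]
The discrete optimal control solves a linear system with this operator. The
adjoint velocity is the unique $z\in V_h^0$ with
\begin{equation}\label{eq:adj}
 a(v,z)+b(z,q)=\gamma_u(u,v)+(\gamma_pp,q)\qquad\forall(v,q)\in Z_h\times M_h .
\end{equation}
Taking $(v,q)=(\U\varphi,\p\varphi)$ gives $Gf=z$. If $(\gamma_pp,1)=0$, then
\eqref{eq:adj} holds for all $q\in\Mt$.

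\begin{remark}\label{rem:lowrank}\rm
Suppose that the pressures are continuous and that $\gamma_p>0$ is constant. For
$q\in M_h$, the $L_2$-projection $f$ of $\nabla q$ onto $V_h$ has the state
$(0,q)$, and $\|f\|\le\|\nabla q\|$. If $H\le K(\beta I+Y)$ for a symmetric $Y$,
and $Yf=0$, then $\gamma_p\|q\|^2\le K\beta\|\nabla q\|^2$. The rank of $Y$ is
therefore at least the number of eigenvalues below $\gamma_p/(K\beta)$ of the
discrete Neumann Laplacian on $M_h$. This number reaches $\dim M_h$ as
$\beta\downarrow0$.
\end{remark}

\subsection{Cutoff estimates}

Let $\ell>0$, and let $\chi$ be a smooth function with
\begin{equation}\label{eq:chi}
 0\le\chi\le1,\qquad|\nabla\chi|\le C\ell^{-1},\qquad|\nabla^2\chi|\le C\ell^{-2}.
\end{equation}
For a finite element function $v$, let $\chi_hv$ be the nodal interpolant of
$\chi v$ in the same space. Put
$m_T(v)=\ell^{-1}\|\nabla v\|_T+\ell^{-2}\|v\|_T$, and let $\sum'$ denote a sum
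over the elements that meet the support of $\chi$. Part (a) of the next lemma is
the superapproximation property of Nitsche and Schatz~\cite{NiS}.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item[(a)] If $v\in V_h$ or $v\in\Mt$, then
$\|\chi_hv-\chi v\|_T\le Ch_T\ell^{-1}\|v\|_T$. If $v\in V_h$, then also
\[
 \|\nabla(\chi_hv-\chi v)\|_T\le C\min\{\ell^{-1}\|v\|_T,\ h_Tm_T(v)\}.
\]
\item[(b)] For $v,z\in V_h^0$ and $q\in\Mt$,
\begin{align*}
 |a(\chi_hv,z)-a(v,\chi_hz)|&\le C{\sum}'m_T(v)\|z\|_T,\\
 |b(z,\chi_hq)-b(\chi_hz,q)|&\le C\ell^{-1}{\sum}'\|q\|_T\|z\|_T .
\end{align*}
\item[(c)] For $v\in Z_h$ there is $\xi\in H^1_0(\Omega)$, depending linearly on
$v$ and vanishing on the elements that miss the support of $\chi$, such that
\[
 (\di\chi_hv,q)=(\xi,q)\quad\forall q\in\Mt,\qquad
 \|\xi\|_T\le C\ell^{-1}\|v\|_T,\qquad\|\nabla\xi\|_T\le Cm_T(v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
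(a) The function $\chi_hv-\chi v$ does not change on $T$ when a constant is
subtracted from $\chi$. We may therefore assume $|\chi|\le Ch_T/\ell$ on $T$.
Scaling and the inverse inequality then give the two bounds that involve only
$\|v\|_T$. For the last bound let $\bar v$ be the mean of $v$ on $T$. The gradient
bound just proved, applied to $v-\bar v$, gives $Ch_T\ell^{-1}\|\nabla v\|_T$. The
contribution of $\bar v$ is $\bar v$ times the interpolation error of $\chi$,
whose gradient is at most $Ch_T\ell^{-2}$.

(b) Integration by parts gives
\[
 a(\chi v,z)-a(v,\chi z)=-\big(2(\nabla\chi\cdot\nabla)v+v\Delta\chi,\,z\big).
\]
By (a) and the inverse inequality for $z$, both $|a(\chi_hv-\chi v,z)|$ and
$|a(v,\chi_hz-\chi z)|$ are at most $C\sum'm_T(v)\|z\|_T$. This proves the first
estimate. The second follows in the same way from
$b(z,\chi q)-b(\chi z,q)=(\nabla\chi\cdot z,q)$.

(c) Since $(\di v,\chi_hq)=0$, we have
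$(\di\chi_hv,q)=(\nabla\chi\cdot v,q)+\sum'\lambda_T(q)$, where
\[
 \lambda_T(q)=\int_Tq\,\di(\chi_hv-\chi v)+\int_T(\chi q-\chi_hq)\di v .
\]
This functional depends only on $q|_T$. By (a) and the inverse inequality,
\[
 |\lambda_T(q)|\le C\mu_T\|q\|_T,\qquad
 \mu_T=\min\{\ell^{-1}\|v\|_T,\ h_Tm_T(v)\}.
\]
Let $b_T$ be the bubble function of $T$, with maximum one. Represent $\lambda_T$
on $\Mt|_T$ in the inner product with weight $b_T$, that is,
$\lambda_T(q)=\int_Tb_Tq_Tq$ with $q_T\in\Mt|_T$. By scaling,
$\xi_T=b_Tq_T\in H^1_0(T)$ satisfies
$\|\xi_T\|_T+h_T\|\nabla\xi_T\|_T\le C\mu_T$. The function
$\xi=\nabla\chi\cdot v+\sum'\xi_T$ has the required properties.
\end{proof}

\subsection{A local estimate for the optimality system}

Fix $x_0\in\R^d$ and put $\Omega_t=\{x\in\Omega:|x-x_0|_\infty<t\}$. Dividing the
cost by $\beta$, we may assume $\beta=1$. For a control $f$ with state $(u,p)$
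define
\[
 E(t)=\int_{\Omega_t}\big(|f|^2+\gamma_u|u|^2+\gamma_pp^2\big),\qquad
 W(t)=\int_{\Omega_t}\big(|\nabla u|^2+p^2\big).
\]

\begin{lemma}\label{lem:step}
Let $\beta=1$. There is a constant $\theta\in(0,1)$ with the following property.
Let $0<R\le1$, $\ell>0$ and $R\le s\le2R-\ell$, and put
\[
 \mathcal N(t)=E(t)+\theta^{-1}\ell^{-2}W(t).
\]
There are at most $C(R/\ell)^d$ linear functionals on $V_h$ such that
\[
 \mathcal N(s)\le\tfrac1{16}\,\mathcal N(s+\ell)
\]
whenever they vanish at $f$ and $Hf=0$ in $\Omega_{2R}$.
\end{lemma}

\begin{proof}
Put $\rho=\theta\ell$. Until $\theta$ is fixed at the end, the constants do not
depend on it. We take $\theta\le\rho_0$ so small that all distances of order
$\rho$ below are less than $\ell/4$. We abbreviate $E=E(s+\ell)$ and
$W=W(s+\ell)$.

\emph{Step 1: the functionals.} Choose $\chi$ as in \eqref{eq:chi}, equal to one
for $|x-x_0|_\infty\le s+\ell/4$ and to zero for $|x-x_0|_\infty\ge s+\ell/2$. Let
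$\xi$ be the function that Lemma~\ref{lem:cut}(c) assigns to $u$. Let $\{y_k\}$ be
a maximal $\rho/2$-separated subset of $\bar\Omega$, with patches $D_k$ of radius
$\rho$. Let $\zeta_k\in C_c^\infty(B(y_k,\rho))$ form a partition of unity on
$\bar\Omega$ with $|\nabla\zeta_k|\le C/\rho$. We keep only the indices $k$ for
which $B(y_k,\rho)$ meets $\Omega_{s+3\ell/4}$. Their patches lie in
$\Omega_{s+\ell}$ and have bounded overlap. Call an element \emph{small} if
$h_T\le\rho$, and \emph{large} otherwise. We impose the following conditions:
\begin{enumerate}
\item[(C1)] $f$, $u$ and $p$ vanish on the large elements that meet
$\Omega_{s+\ell}$;
\item[(C2)] $u$ and $p$ have mean zero on each $D_k$;
\item[(C3)] $(\zeta_k,\xi)=0$ for each $k$, and $(\gamma_pp,1)=0$.
\end{enumerate}
They are linear in $f$, and by \eqref{eq:count} there are at most $C(R/\rho)^d$ of
them.

Since $Hf=f+z$, we have $z=-f$ in $\Omega_{2R}$, and hence on every element that
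meets this set. By (C1), the products of $\chi$ with $f$, $u$, $p$ and $z$, their
interpolants, and $\xi$ are all supported on small elements inside
$\Omega_{s+3\ell/4}$. By (C2) and Poincar\'e's inequality,
\begin{equation}\label{eq:poinc}
 \|u\|_{\Omega_{s+3\ell/4}}\le C\rho\|\nabla u\|_{\Omega_{s+\ell}}
 \le C\rho W^{1/2}.
\end{equation}
We also record a consequence of (F) and \eqref{eq:grading}. Suppose that
$v\in H^1_0(\Omega)^d$ is supported within distance $O(\rho)$ of the union of the
small elements. Then $\Pi v$ is supported on elements of diameter $O(\rho)$ that
lie within distance $O(\rho)$ of the support of $v$, and
\begin{equation}\label{eq:Pi}
 \|\Pi v\|\le\|v\|+C\rho\|\nabla v\|,\qquad\|\nabla\Pi v\|\le C\|\nabla v\| .
\end{equation}

\emph{Step 2: the estimate for $W$.} Take $v=\chi_hu$ in \eqref{eq:state}. By
Lemma~\ref{lem:cut}(a), $\|\nabla\chi_hu-\chi\nabla u\|_T\le C\ell^{-1}\|u\|_T$.
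Since $b(u,\chi_hp)=0$, Lemma~\ref{lem:cut}(b) bounds $b(\chi_hu,p)$. With
\eqref{eq:poinc} we obtain
\begin{equation}\label{eq:grad}
 \int_\Omega\chi|\nabla u|^2
 \le C\big(\ell^{-1}W^{1/2}+E^{1/2}\big)\|u\|_{\Omega_{s+3\ell/4}}
 \le C\theta W+C\rho(EW)^{1/2}.
\end{equation}
Next let $B(y_k,\rho)$ meet $\Omega_s$, and suppose that $p$ does not vanish
identically on $D_k$. Then $D_k$ meets a small element, so \eqref{eq:Pi} applies
to $v_k=\mathcal R_{D_k}(p|_{D_k})$. From
\[
 \|p\|_{D_k}^2=-b(\Pi v_k,p)=a(u,\Pi v_k)-(f,\Pi v_k)
\]
and \eqref{eq:bog1} it follows that
\[
 \|p\|_{D_k}\le C\|\nabla u\|_{\Omega\cap B(y_k,C\rho)}
 +C\rho\|f\|_{\Omega\cap B(y_k,C\rho)} .
\]
On these balls $\chi=1$. Squaring, summing and using \eqref{eq:grad} gives
\begin{equation}\label{eq:W}
 W(s)\le C\big(\theta W+\rho(EW)^{1/2}+\rho^2E\big).
\end{equation}

\emph{Step 3: restoring incompressibility.} Each $\zeta_k\xi$ belongs to
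$H^1_0(D_k)$, and it has mean zero by (C3). Define
\[
 w_0=\sum_k\mathcal R_{D_k}(\zeta_k\xi)\in H^2_0(\Omega)^d,\qquad w=\Pi w_0 .
\]
Then $\di w_0=\xi$, so $\chi_hu-w\in Z_h$. Both $w_0$ and $w$ are supported on
elements inside $\Omega_{s+\ell}$. By \eqref{eq:bog1}, \eqref{eq:Pi} and
Lemma~\ref{lem:cut}(c),
\begin{equation}\label{eq:w0}
 \|w\|\le C\rho\|\xi\|\le C\theta\|u\|_{\Omega_{s+\ell}} .
\end{equation}
By \eqref{eq:bog2}, Lemma~\ref{lem:cut}(c) and \eqref{eq:poinc},
\[
 \|\nabla^2w_0\|\le C\big(\|\nabla\xi\|+\rho^{-1}\|\xi\|\big)\le C\ell^{-1}W^{1/2}.
\]
Write $a(w,z)=-(\Delta w_0,z)+a(\Pi w_0-w_0,z)$. In the second term use (F) with
$m=2$ and the inverse inequality for $z$, element by element. This gives
\begin{equation}\label{eq:w2}
 |a(w,z)|\le C\|\nabla^2w_0\|\,\|z\|_{\Omega_{s+\ell}}\le C\ell^{-1}(EW)^{1/2}.
\end{equation}

\emph{Step 4: the estimate for $E$.} By (C3) we may take
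$(v,q)=(\chi_hu-w,\chi_hp)$ in \eqref{eq:adj}. Take $v=\chi_hz=-\chi_hf$ in
\eqref{eq:state} and subtract. The result is
\begin{align*}
 &(f,\chi_hf)+\gamma_u(u,\chi_hu)+(\gamma_pp,\chi_hp)\\
 &\qquad=\big[a(\chi_hu,z)-a(u,\chi_hz)\big]
 +\big[b(z,\chi_hp)-b(\chi_hz,p)\big]-a(w,z)+\gamma_u(u,w).
\end{align*}
The weights are constant on each element, and $h_T/\ell\le\theta$ on small
elements. Lemma~\ref{lem:cut}(a) therefore shows that the left side is at least
$E(s)-C\theta E$. By Lemma~\ref{lem:cut}(b) and \eqref{eq:poinc}, the two brackets
are at most $C\ell^{-1}(EW)^{1/2}$. With \eqref{eq:w0} and \eqref{eq:w2} we obtain
\begin{equation}\label{eq:E}
 E(s)\le C\big(\theta E+\ell^{-1}(EW)^{1/2}\big).
\end{equation}

Finally, $E\le\mathcal N(s+\ell)$ and $W\le\theta\ell^2\mathcal N(s+\ell)$. Hence
\eqref{eq:W} and \eqref{eq:E} give
$\mathcal N(s)\le C\theta^{1/2}\mathcal N(s+\ell)$. We fix $\theta$ so that
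$C\theta^{1/2}\le1/16$.
\end{proof}

\section{Hierarchical inversion of the discrete Hessian}\label{sec:inv}

\subsection{The rank estimate}

\begin{theorem}\label{thm:rank}
Assume \textup{(F)}. Let $\beta>0$ and $\gamma_u\ge0$ be constants, and let
$\gamma_p\ge0$ be elementwise constant. Let $x_0\in\R^d$ and $0<R\le1$, and let
$n\ge1$ be an integer. The space of all $g\in V_h$ that vanish in $\Omega_{2R}$
has a subspace of codimension at most $Cn^{d+1}$ on which
\[
 \|\beta H^{-1}g\|_{\Omega_R}\le CR^{-1}2^{-n}\|g\| .
\]
The constant $C$ is independent of $\beta$, $\gamma_u$, $\gamma_p$ and the element
sizes.
\end{theorem}

\begin{proof}
We may take $\beta=1$. Let $f=H^{-1}g$ and $\ell=R/n$. Apply Lemma~\ref{lem:step}
with $s=R,R+\ell,\dots,2R-\ell$. After at most $Cn^{d+1}$ linear conditions on $g$
we have
\[
 \|f\|_{\Omega_R}^2\le\mathcal N(R)\le16^{-n}\mathcal N(2R).
\]
Now $E(2R)\le(Hf,f)\le\|g\|^2$, and $W(2R)\le C\|g\|^2$ by \eqref{eq:stab}. Hence
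$\mathcal N(2R)\le Cn^2R^{-2}\|g\|^2$. The assertion follows because $n\le2^n$.
\end{proof}

We pass to matrices. All nodal basis functions are normalized in $L_2$. The
Euclidean norm of a coefficient vector is then uniformly equivalent to the $L_2$
norm of the function. We denote by $\mat G$ the matrix of $G$, acting on
coefficient vectors, and by $\mat A$ the stiffness matrix of $a$ on $V_h^0$.

Let $J\ge2$ be the least integer with $2^{-J}\le h_{\min}$. With $\Lambda$ as in
\eqref{eq:Lambda}, we have $J=O(\Lambda)$ and $N\le e^{C\Lambda}$. On level $j$,
divide $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$, and assign each
index to the cube that contains its node. Two cubes of the same level are
\emph{neighbors} if their closures meet. A pair of cubes of level $j\le J$ is
\emph{admissible} if they are not neighbors but their parents are. The admissible
pairs and the neighboring pairs of level $J$ partition any matrix into blocks. The
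blocks of the second kind have bounded size. A matrix has \emph{hierarchical rank}
at most $k$ if all its admissible blocks have rank at most $k$. These blocks are
stored in factored form. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{corollary}\label{cor:comp}
For every $\alpha\ge1$ there is $C_\alpha$ such that, for all $\sigma>0$, each of
\[
 \sigma(\mat G+\sigma\mat I)^{-1}\qquad\text{and}\qquad(\mat A+\sigma\mat I)^{-1}
\]
lies within $e^{-\alpha\Lambda}$, in the Frobenius norm, of a matrix of
hierarchical rank at most $C_\alpha\Lambda^{d+1}$.
\end{corollary}

\begin{proof}
Consider an admissible block whose rows belong to a cube $Q$ with center $x_0$ and
side $\lambda$. The nodes of its columns satisfy $|x-x_0|_\infty\ge3\lambda/2$.
Extend an input vector of the block by zero. Require the input and the output of
the full matrix to vanish at the nodes of all elements with $h_T>\lambda/10$ that
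meet $\{|x-x_0|_\infty\le3\lambda/2\}$. By \eqref{eq:count} these are $O(1)$
conditions. Put $R=2\lambda/3$. The input then represents a function that vanishes
in $\Omega_{2R}$. The output coefficients in $Q$ are bounded by the
$L_2(\Omega_R)$ norm of the output function.

For the first matrix apply Theorem~\ref{thm:rank} with $\sigma$ in place of
$\beta$. It shows that the block has norm at most $C2^{J-n}$ on a subspace of
codimension $O(n^{d+1})$.

For the second, let $(\mat A+\sigma\mat I)\mat u=\mat g$, and let $u$ be the
function with coefficients $\mat u$. Then $\|\nabla u\|\le C|\mat g|$. Each cutoff
used in Lemma~\ref{lem:step} vanishes at the nodes $x_i$ where $\mat g_i\ne0$, so
\[
 a(u,\chi_hu)=-\sigma\sum_i\chi(x_i)\mat u_i^2\le0 .
\]
Impose (C1) and (C2) on $u$. The proofs of \eqref{eq:poinc} and \eqref{eq:grad}
give
\[
 \|u\|_{\Omega_s}^2+\|\nabla u\|_{\Omega_s}^2
 \le C\theta\|\nabla u\|_{\Omega_{s+\ell}}^2 .
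\]
For small $\theta$, iterating $n$ times gives the same conclusion as for the first
matrix.

In both cases the block is within $C2^{J-n}$, in the spectral norm, of a matrix of
rank $O(n^{d+1})$. The total error in the Frobenius norm is at most $CN2^{J-n}$.
It suffices to take for $n$ a large multiple of $\Lambda$.
\end{proof}

\subsection{Construction of the inverse}

We count operations in exact real arithmetic. As is customary, a QR or singular
value decomposition of an $m\times k$ matrix counts as $O(mk^2)$ operations. The
algorithm uses the sparse finite element matrices, the node coordinates, and
bounds for the constants of Section~\ref{sec:disc}. We normalize $\beta=1$, which
does not change $\Lambda$.

Call a matrix $\mat Y$ \emph{accessible} if $\|\mat Y\|_F\le e^{C\Lambda}$ and if,
for every fixed $\alpha$, an approximation with hierarchical rank $O(\Lambda^\nu)$
and Frobenius error at most $e^{-\alpha\Lambda}$ can be computed in
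$O(N\Lambda^\nu)$ operations. The constants may depend on $\alpha$, but $\nu$ is an
absolute exponent. It will increase a bounded number of times below.
Lemma~\ref{lem:H} gives two rules.
\begin{enumerate}
\item[(R1)] Transposes, sums and products of accessible matrices are accessible.
\item[(R2)] Let $\|\cdot\|_*$ be the operator norm induced by a vector norm that
is uniformly equivalent to the Euclidean one. If $\mat Y$ is accessible and
$\|\mat Y\|_*\le1-c$, then $(\mat I-\mat Y)^{-1}$ is accessible.
\end{enumerate}
For (R2), insert a sufficiently accurate approximation of $\mat Y$ into the first
$O(\Lambda)$ terms of the Neumann series. The next lemma reaches the
ill-conditioned inverses. It uses the rank estimate for every shift along the way.

\begin{lemma}\label{lem:cont}
Let $\mat Y$ be $\mat A$ or $\mat G$, and suppose that $\mat Y$ is accessible. Let
$e^{-\alpha_0\Lambda}\le\sigma\le1$ with $\alpha_0$ fixed. Then
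$\sigma(\mat Y+\sigma\mat I)^{-1}$ is accessible, with approximations of
hierarchical rank $O(\Lambda^{d+1})$. The constants may depend on $\alpha_0$, but
the exponent $\nu$ does not.
\end{lemma}

\begin{proof}
The matrix $\mat Y$ is self-adjoint and nonnegative in the Euclidean inner product
if $\mat Y=\mat A$, and in the $L_2$ inner product if $\mat Y=\mat G$. Let
$\|\cdot\|_*$ be the corresponding operator norm. Choose $K=O(\Lambda)$ with
$2^K\sigma\ge2\|\mat Y\|_*$, and put
\[
 \sigma_j=2^{K-j}\sigma,\qquad
 \mat Z_j=\sigma_j(\mat Y+\sigma_j\mat I)^{-1},\qquad 0\le j\le K .
\]
Then $\|\mat Z_j\|_*\le1$ and $\mat Z_{j+1}^{-1}=2\mat Z_j^{-1}-\mat I$, so that
\begin{equation}\label{eq:halve}
 \mat Z_{j+1}=\mat Z_j(2\mat I-\mat Z_j)^{-1}=\sum_{i\ge1}2^{-i}\mat Z_j^i .
\end{equation}
Let $\eta=e^{-\alpha'\Lambda}$, with $\alpha'$ to be chosen. By
Corollary~\ref{cor:comp} and $\sigma_j\le e^{O(\Lambda)}$, there is
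$k=O(\Lambda^{d+1})$ such that every $\mat Z_j$ is within $\eta$ of a matrix of
hierarchical rank at most $k$. Choose $n=O(\Lambda)$ so that the terms with $i>n$
in \eqref{eq:halve} sum to at most $\eta$ in the Frobenius norm. Let
$\operatorname{trunc}_k$ denote a best Frobenius approximation of hierarchical
rank at most $k$. For any matrix $\mat X$, the triangle inequality gives
\begin{equation}\label{eq:trunc}
 \|\operatorname{trunc}_k\mat X-\mat Z_j\|_F\le2\|\mat X-\mat Z_j\|_F+\eta .
\end{equation}
The algorithm is as follows.
\begin{enumerate}
\item Use (R2) to approximate $\mat Z_0=(\mat I+\mat Y/\sigma_0)^{-1}$ within
$\eta$. Apply $\operatorname{trunc}_k$, and call the result $\mat X_0$.
\item For $j=0,\dots,K-1$, compute
\[
 \mat X_{j+1}=\operatorname{trunc}_k\Big(\sum_{i=1}^n2^{-i}\mat X_j^i\Big).
\]
\end{enumerate}
By Lemma~\ref{lem:H}, the cost is $O(N\Lambda^\nu)$.

Put $e_j=\|\mat X_j-\mat Z_j\|_F$, so that $e_0\le3\eta$. As long as $e_j$ is
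below a small constant, $\|\mat X_j\|_*\le3/2$. Telescoping then gives
$\|\mat X_j^i-\mat Z_j^i\|_F\le Ci(3/2)^{i-1}e_j$. By \eqref{eq:halve} and
\eqref{eq:trunc},
\[
 e_{j+1}\le C_1e_j+3\eta ,
\]
where $C_1\ge2$ does not depend on $\alpha'$. Since $C_1^K=e^{O(\Lambda)}$, a
sufficiently large $\alpha'$ keeps all $e_j$ small and gives
$e_K\le3C_1^{K+1}\eta\le e^{-\alpha\Lambda}$.
\end{proof}

The spectral distance of~\cite{DD}, in the form that allows nonsymmetric
operators, is
\[
 d_h(T_1,T_2)=\sup_{w\ne0}\Big|\ln\frac{(T_1w,w)}{(T_2w,w)}\Big| ,
\]
where $w$ runs over the complexification of $V_h$.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a connected Lipschitz polygon or polyhedron with a shape regular
mesh, and assume \textup{(F)}. Let $\beta>0$ and $\gamma_u\ge0$ be constants, let
$\gamma_p\ge0$ be elementwise constant, and let $0<\varepsilon<1$. A deterministic
algorithm computes, in $O(N\Lambda^\nu)$ operations, the matrix of an operator $L$
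on $V_h$ such that
\[
 \|I-LH\|\le\varepsilon,\qquad d_h(L,H^{-1})\le\varepsilon .
\]
Here $\Lambda$ is given by \eqref{eq:Lambda} and $\nu$ is an absolute constant.
The matrix has hierarchical rank $O(\Lambda^{d+1})$. It can be stored and applied
to a vector at cost $O(N\Lambda^{d+2})$.
\end{theorem}

\begin{proof}
Let $\mat B$ be the matrix of $b$ on $V_h^0\times\Mt$, with rows indexed by the
pressure nodes. Let $\mat M$ be the mass matrix of $V_h$, $\mat C$ the mass matrix
of $\Mt$ with weight $\gamma_p$, and $\mat E$ the matrix of the inclusion
$V_h^0\subset V_h$. Let $\mat m$ be the vector of integrals of the pressure basis
functions.

A nonzero entry of one of the sparse matrices in an admissible block of level $j$
comes from an element of diameter at least $2^{-j}$. By \eqref{eq:count} these
matrices have hierarchical rank $O(1)$, and so does $\mat m\mat m^T$. They are all
accessible.

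We have $\mat A\ge c\mat I$, and therefore
$\|(\mat A+\sigma\mat I)^{-1}-\mat A^{-1}\|_F\le C\sqrt N\sigma$.
Lemma~\ref{lem:cont}, with $\sigma=e^{-\alpha_0\Lambda}$ and $\alpha_0$ large,
shows that $\mat A^{-1}$ is accessible. By inf-sup stability the spectrum of
\[
 \mat S=\mat B\mat A^{-1}\mat B^T+\mat m\mat m^T
\]
lies in an interval $[c,C]$. By (R1) and (R2), $\mat S^{-1}$ is accessible. The
matrices
\[
 \mat P=\mat S^{-1}\mat B\mat A^{-1},\qquad
 \mat U=\mat A^{-1}(\mat I-\mat B^T\mat P)
\]
map a load vector to the pressure of mean zero and to the velocity. Hence
\[
 \mat G=\mat E\big(\gamma_u\mat U^T\mat E^T\mat M\mat E\mat U
 +\mat P^T\mat C\mat P\big)\mat E^T\mat M
\]
is accessible by (R1).

Now apply Lemma~\ref{lem:cont} to $\mat G$ with $\sigma=\beta=1$. Since
$\|H\|\le e^{C\Lambda}$, we obtain an operator $L$ of hierarchical rank
$O(\Lambda^{d+1})$ with $\|L-H^{-1}\|\le\varepsilon/(2\|H\|)$. This gives the
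first estimate. It also shows that $(Lw,w)/(H^{-1}w,w)$ is within $\varepsilon/2$
of one for every $w\ne0$, which gives the second. The cost of storing and applying
$L$ follows from Lemma~\ref{lem:H}(a).
\end{proof}

\subsection{Variable velocity weights}

The pressure weight is unrestricted in Theorem~\ref{thm:rank}. The velocity weight
cannot be, because incompressibility carries information along unobserved
channels.

\begin{proposition}\label{prop:counter}
Theorem~\ref{thm:rank} is false, for every choice of $C$, if $\gamma_u$ is allowed
to be an arbitrary nonnegative elementwise constant function. This is so already
for $\mathbf Q_2$--$\mathbf Q_1$ elements on uniform meshes of a square.
\end{proposition}

\begin{proof}
After a change of scale let $\Omega=(-\frac12,\frac12)^2$ and $\beta=1$. Consider
the $m$ disjoint channels
\[
 D_i=\Big\{t_i<|x|_\infty<t_i+\frac1{16m}\Big\},\qquad
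 t_i=\frac14+\frac{i-1}{8m},\qquad 1\le i\le m .
\]
Let $\gamma_p=\Gamma$ everywhere, $\gamma_u=0$ in the channels, and
$\gamma_u=\Gamma$ outside them. As $\Gamma\to\infty$, the inverse of the
continuous Hessian converges strongly to the orthogonal projection $P$ onto
$\bigoplus_iY_i$, where
\[
 Y_i=\{-\Delta u:\ u\in H^2_0(D_i)^2,\ \di u=0\}.
\]
Let $Q^\pm$ be the squares of half-side $R=1/8$ centered at $(\pm5/16,0)$.

Fix $i$. For $f=-\Delta u\in Y_i$ let $\Phi(f)$ be the flux of $u$ around the
channel. A stream function that passes from $0$ to $1$ across $D_i$ can be chosen
with third derivatives of size $O(m^3)$. Hence $\|\Phi\|\ge cm^{-3}$. Let $e^\pm$
be the field equal to $(0,\pm8)$ on $D_i\cap\{\pm x_1>0,\ |x_2|<1/16\}$ and to
zero elsewhere. Then $\Phi(f)=(u,e^+)=(u,e^-)$. Let
$\varphi^\pm\in H^1_0(D_i)^2$ solve $-\Delta\varphi^\pm=e^\pm$ in $D_i$, so that
$\Phi(f)=(f,\varphi^\pm)$ on $Y_i$. It follows that $P\varphi^+=P\varphi^-$ and
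\[
 (P\varphi^-,\varphi^+)=\|\Phi\|^2\ge cm^{-6}.
\]
The first Dirichlet eigenvalue of $D_i$ is at least $cm^2$. An energy estimate
with an exponential weight therefore gives $\|\varphi^\pm\|\le C$ and
$\|\varphi^\pm\|_{\Omega\setminus Q^\pm}\le Ce^{-cm}$. For large $m$ the
restriction $g_i$ of $\varphi^-$ to $Q^-$ is thus nonzero and satisfies
$\|Pg_i\|_{Q^+}\ge cm^{-6}\|g_i\|$. Both $g_i$ and $Pg_i$ are supported in
$\bar D_i$, so the same inequality holds on the span of $g_1,\dots,g_m$.

Take $\Gamma$ large, and then a fine mesh that resolves the channels. The discrete
solution operators converge in the $L_2$ operator norm. We obtain an
$m$-dimensional space of functions $g\in V_h$, supported near $Q^-$, on which
$\|H^{-1}g\|_{Q^+}\ge cm^{-6}\|g\|$. For large $m$ this contradicts the conclusion
of Theorem~\ref{thm:rank}, with $n$ a small multiple of $m^{1/3}$.
\end{proof}

\section{The time-dependent problem}\label{sec:time}

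We now add $\partial_tu$ to the momentum equation and integrate \eqref{eq:cost} in
time. The weights are independent of time, and there is no terminal cost. We take
$n_t$ backward Euler steps of size $\tau$ and write
$(\partial_\tau u)^n=(u^n-u^{n-1})/\tau$. Since the initial value does not affect
the Hessian, we set $u^0=0$. The state $(u^n,p^n)\in Z_h\times M_h$ of a control
$f=(f^n)\in V_h^{n_t}$ is given by
\[
 ((\partial_\tau u)^n,v)+a(u^n,v)+b(v,p^n)=(f^n,v)\qquad\forall v\in V_h^0 .
\]
On $V_h^{n_t}$ we use the inner product $\tau\sum_n(f^n,g^n)$. The Hessian
$\mathcal H$ is the self-adjoint operator with
\[
 (\mathcal Hf,f)=\tau\sum_{n=1}^{n_t}
 \big(\beta\|f^n\|^2+\gamma_u\|u^n\|^2+(\gamma_pp^n,p^n)\big).
\]
The reduction below drops a nonnegative cross term, as in~\cite{PSW}, and uses a
sine transform in time, as in~\cite{NS}. It produces stationary problems with very
large velocity weights, which Theorem~\ref{thm:main} covers.

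\begin{theorem}\label{thm:time}
Make the assumptions of Theorem~\ref{thm:main}, and put
$\Lambda_t=\Lambda+\ln n_t+\ln(1+1/\tau)$. Given $r\in V_h^{n_t}$, one can compute
$\tilde f$ with
\[
 \|\tilde f-\mathcal H^{-1}r\|\le\varepsilon\|\mathcal H^{-1}r\|
\]
in $O(Nn_t\Lambda_t^\nu)$ operations, where $\nu$ is an absolute constant. No
relation between $\tau$, $\beta$ and the mesh is required.
\end{theorem}

\begin{proof}
Normalize $\beta=1$, and let $\U$, $\p$ and $G$ act at each time step. Put
$F=I+\partial_\tau\U$. The control $f=Fg$ has the state $(u,p)=(\U g,\p g)$. Hence
\[
 \mathcal K:=F^*\mathcal HF=F^*F+G .
\]
Since $u^n-u^{n-1}\in Z_h$ and $u^0=0$,
\[
 (g,\partial_\tau u)=\sum_na(u^n,u^n-u^{n-1})\ge0 .
\]
It follows that
\[
 \|g\|^2+\|\partial_\tau u\|^2\le\|Fg\|^2
 \le2\big(\|g\|^2+\|\partial_\tau u\|^2\big).
\]
In particular $F$ is invertible with $\|F^{-1}\|\le1$, and
\begin{equation}\label{eq:equiv}
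 \mathcal T\le\mathcal K\le2\mathcal T,\qquad
 \mathcal T=I+G+\partial_\tau^*\partial_\tau\,\U^*\U .
\end{equation}
The matrix $\partial_\tau^*\partial_\tau$ has the eigenvectors
$(\sin n\vartheta_k)_{n=1}^{n_t}$ and the eigenvalues
\[
 \omega_k^2=\frac4{\tau^2}\sin^2\frac{\vartheta_k}2,\qquad
 \vartheta_k=\frac{(2k-1)\pi}{2n_t+1},\qquad 1\le k\le n_t .
\]
The transform to this basis costs $O(Nn_t\ln(1+n_t))$ operations by the fast
Fourier transform. It turns $\mathcal T$ into $n_t$ stationary Hessians with the
constant velocity weights $\gamma_u+\omega_k^2$. By Theorem~\ref{thm:main} and its
proof, $\mathcal T^{-1}$, $F$, $F^*$ and $\mathcal K$ can therefore be applied,
with operator error at most $e^{-\alpha\Lambda_t}$ for any fixed $\alpha$, in
$O(Nn_t\Lambda_t^\nu)$ operations.

We have $\mathcal H^{-1}r=F\mathcal K^{-1}F^*r$. Starting from $g=0$, iterate
\[
 g\leftarrow g+\tfrac23\,\mathcal T^{-1}(F^*r-\mathcal Kg).
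\]
By \eqref{eq:equiv} this contracts the error by the factor $1/3$ in the norm
induced by $\mathcal T$. Moreover $\mathcal T\ge I$, and the norms of
$\mathcal T$, $F$ and $\mathcal H$ are at most $e^{C\Lambda_t}$. For large
$\alpha$ the iteration with the approximate operators thus contracts by the factor
$1/2$. Its fixed point differs from $\mathcal K^{-1}F^*r$ by at most
$e^{-(\alpha-C)\Lambda_t}\|r\|$. After $O(\Lambda_t)$ steps, one application of
the approximation of $F$ gives $\tilde f$.
\end{proof}

\begin{remark}\rm
The same substitution applies to the Gauss--Newton Hessian $H_{\rm GN}$ of the
stationary Navier--Stokes problem at a velocity $\bar u\in V_h^0$. Let $Fg$ be the
$L_2$-projection onto $V_h$ of $g+(\bar u\cdot\nabla)u+(u\cdot\nabla)\bar u$,
where $u=\U g$. Suppose that $F$ is invertible and $\|F\|,\|F^{-1}\|\le\kappa$.
Then $F^*H_{\rm GN}F=\beta F^*F+G$ lies between $\kappa^{-2}H$ and $\kappa^2H$.
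Thus $FH^{-1}F^*$ is within spectral distance $2\ln\kappa$ of $H_{\rm GN}^{-1}$,
for all $\beta$, $\gamma_u$ and $\gamma_p$.
\end{remark}

\section{Conclusions}\label{sec:concl}

With pressure tracking and weak regularization, the reduced Hessian is far from
every low-rank perturbation of $\beta I$. Nevertheless, the well-separated blocks
of its inverse have low rank, uniformly in the parameters and with no elliptic
regularity. This suffices to compute the inverse to high accuracy in nearly linear
time, on nonconvex domains and graded meshes, and to solve the time-dependent
problem at a comparable cost per time step.

Our results concern unconstrained controls that act on the whole domain, and a
constant velocity weight. Proposition~\ref{prop:counter} shows that the rank
estimate needs some restriction on that weight. We have not determined which
variable weights are allowed, nor tried to reduce the logarithmic factors to a
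practical size.

\appendix
\section{Some facts about hierarchical matrices}\label{sec:app}

We use the block partition of Section~\ref{sec:inv}. Parts (a) and (b) below are
standard~\cite{GH}. We include the proofs for our partition.

\begin{lemma}\label{lem:H}
Let $\mat X$ and $\mat Y$ have hierarchical rank at most $k$, where $k\ge1$, and
let them be given in factored form.
\begin{enumerate}
\item[(a)] Storing $\mat X$ and applying it to a vector cost $O(NJk)$. A best
Frobenius approximation of any prescribed hierarchical rank can be computed in
$O(NJk^2)$ operations.
\item[(b)] The product $\mat X\mat Y$ has hierarchical rank $O(Jk)$ and can be
computed in $O(NJ^2k^2)$ operations.
\item[(c)] If $\mat X$ is square, a polynomial of degree at most $n\ge1$ in
$\mat X$ has hierarchical rank $O(n^{d+1}Jk)$. It can be computed in
$O(N(nJk)^\nu)$ operations, with $\nu$ an absolute constant.
\end{enumerate}
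\end{lemma}

\begin{proof}
(a) Each cube belongs to $O(1)$ pairs of its level. The numbers of rows and
columns of all blocks of one level therefore add up to $O(N)$. The best
approximation is found block by block, from QR decompositions of the two factors
and a singular value decomposition of the small core.

(b) Write $\mat X=\sum_j\mat X_j$, where $\mat X_j$ consists of the blocks of
level $j$, including the neighboring blocks if $j=J$. Put
$\mat X_{\ge j}=\sum_{i\ge j}\mat X_i$, and use the same notation for $\mat Y$.
Label the cubes of each level by integer vectors. The matrix $\mat X_{\ge j}$
connects only cubes of level $j$ whose labels differ by at most $3$ in each
coordinate. We have
\[
 \mat X\mat Y=\sum_j\big(\mat X_j\mat Y_{\ge j}+\mat X_{\ge j+1}\mat Y_j\big).
\]
To form the $j$th term, multiply one factor of each block of $\mat X_j$ or
$\mat Y_j$ by the local part of the other matrix. By (a) this costs $O(NJk^2)$ in
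total. The term is then a sum of pieces of rank $O(k)$, with $O(1)$ pieces for
each cube. Each piece is supported on a pair of cubes of level $j$ whose labels
differ by at most $6$. Such a piece meets only blocks of level at least $j-2$.
Every block therefore meets $O(1)$ pieces of each level. Restricting the factors
of the pieces to the blocks gives (b).

(c) For any dyadic cube $Q'$, consider the rows in $Q'$ and the columns outside
the neighbors of $Q'$. This submatrix of $\mat X$ has rank $O(Jk)$. Indeed, it is
covered by $O(J)$ admissible blocks if the level of $Q'$ is at most $J$, and it
has $O(1)$ rows otherwise.

Let $Q$ be a cube of level $j$, and choose $m$ with $n\le2^m<2n$. Put $D_0=Q$. Let
$D_{i+1}$ be the union of the neighbors of the cubes of level $j+m$ in $D_i$. Then
$D_n$ is contained in the union of the neighbors of $Q$. Each $D_i$ with $i\le n$
consists of $O(n^d)$ cubes of level $j+m$. The submatrix of $\mat X$ with rows in
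$D_i$ and columns outside $D_{i+1}$ thus has rank $O(n^dJk)$.

Let $\mat v$ be supported outside $D_n$. Require in turn that $\mat X\mat v$
vanish on $D_{n-1}$, that $\mat X^2\mat v$ vanish on $D_{n-2}$, and so on. Each
step adds $O(n^dJk)$ linear conditions. After $n$ steps, all of
$\mat v,\mat X\mat v,\dots,\mat X^n\mat v$ vanish on $Q$. This proves the rank
bound.

To compute the polynomial use Horner's rule, and truncate to that rank bound after
each multiplication. Every intermediate result is a polynomial of degree at most
$n$ in $\mat X$, so the truncations are exact. The cost follows from (a) and (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amb} I.~Ambartsumyan, W.~Boukaram, T.~Bui-Thanh, O.~Ghattas, D.~Keyes,
G.~Stadler, G.~Turkiyyah, and S.~Zampini, {\em Hierarchical matrix approximations
of Hessians arising in inverse problems governed by PDEs}, SIAM J. Sci. Comput.,
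42 (2020), pp.~A3397--A3426.

\bibitem{AFM} N.~Angleitner, M.~Faustmann, and J.~M. Melenk, {\em Approximating
inverse FEM matrices on non-uniform meshes with $\mathcal H$-matrices}, Calcolo,
58 (2021), article 31.

\bibitem{BH} M.~Bebendorf and W.~Hackbusch, {\em Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients}, Numer. Math., 95 (2003), pp.~1--28.

\bibitem{Da} M.~Dauge, {\em Stationary Stokes and Navier--Stokes systems on two-
or three-dimensional domains with corners. Part I}, SIAM J. Math. Anal., 20
(1989), pp.~74--97.

\bibitem{DST} L.~Diening, J.~Storn, and T.~Tscherpel, {\em Fortin operator for the
Taylor--Hood element}, Numer. Math., 150 (2022), pp.~671--689.

\bibitem{DD} A.~Dr\u{a}g\u{a}nescu and T.~F. Dupont, {\em Optimal order multilevel
preconditioners for regularized ill-posed problems}, Math. Comp., 77 (2008),
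pp.~2001--2038.

\bibitem{DS} A.~Dr\u{a}g\u{a}nescu and A.~M. Soane, {\em Multigrid solution of a
distributed optimal control problem constrained by the Stokes equations},
arXiv:1110.5281, 2011.

\bibitem{FMP} M.~Faustmann, J.~M. Melenk, and D.~Praetorius,
{\em $\mathcal H$-matrix approximability of the inverses of FEM matrices}, Numer.
Math., 131 (2015), pp.~615--642.

\bibitem{Ga} G.~P. Galdi, {\em An Introduction to the Mathematical Theory of the
Navier--Stokes Equations: Steady-State Problems}, 2nd ed., Springer, 2011.

\bibitem{GS} V.~Girault and L.~R. Scott, {\em A quasi-local interpolation operator
preserving the discrete divergence}, Calcolo, 40 (2003), pp.~1--19.

\bibitem{GH} L.~Grasedyck and W.~Hackbusch, {\em Construction and arithmetics of
$\mathcal H$-matrices}, Computing, 70 (2003), pp.~295--334.

\bibitem{HKT} W.~Hackbusch, B.~N. Khoromskij, and E.~E. Tyrtyshnikov,
{\em Approximate iterations for structured matrices}, Numer. Math., 109 (2008),
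pp.~365--383.

\bibitem{HP} B.~Heinzelreiter and J.~W. Pearson, {\em Diagonalization-based
parallel-in-time preconditioners for instationary fluid flow control problems},
arXiv:2405.18964, 2024.

\bibitem{MNN} K.-A. Mardal, B.~F. Nielsen, and M.~Nordaas, {\em Robust
preconditioners for PDE-constrained optimization with limited observations}, BIT,
57 (2017), pp.~405--431.

\bibitem{NS} M.~Neum\"uller and I.~Smears, {\em Time-parallel iterative solvers
for parabolic evolution equations}, SIAM J. Sci. Comput., 41 (2019), pp.~C28--C51.

\bibitem{NiS} J.~A. Nitsche and A.~H. Schatz, {\em Interior estimates for
Ritz--Galerkin methods}, Math. Comp., 28 (1974), pp.~937--958.

\bibitem{Pan} V.~Y. Pan, {\em Structured Matrices and Polynomials: Unified
Superfast Algorithms}, Birkh\"auser, 2001.

\bibitem{PSW} J.~W. Pearson, M.~Stoll, and A.~J. Wathen,
{\em Regularization-robust preconditioners for time-dependent PDE-constrained
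optimization problems}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~1126--1152.

\bibitem{RW} T.~Rees and A.~J. Wathen, {\em Preconditioning iterative methods for
the optimal control of the Stokes equations}, SIAM J. Sci. Comput., 33 (2011),
pp.~2903--2926.

\bibitem{SD} A.~M. Soane and A.~Dr\u{a}g\u{a}nescu, {\em Multigrid preconditioners
for the Newton--Krylov method in the optimal control of the stationary
Navier--Stokes equations}, arXiv:1803.03890, 2018.

\bibitem{St} R.~Stenberg, {\em Analysis of mixed finite element methods for the
Stokes problem: a unified approach}, Math. Comp., 42 (1984), pp.~9--23.

\bibitem{Ta} S.~Takacs, {\em A robust all-at-once multigrid method for the Stokes
control problem}, Numer. Math., 130 (2015), pp.~517--540.

\bibitem{Zu} W.~Zulehner, {\em Nonstandard norms and robust estimates for saddle
point problems}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~536--560.

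\end{thebibliography}

\end{document}
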